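\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\providecommand{\abs}[1]{\lvert#1\rvert}
\providecommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\DeclareMathOperator{\re}{Re}

\title{Owen's $T$ Function as a Modified Half-Angle Arctangent Series,\\ with Lower Bounds for the Convergence Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komelj wrote Owen's function $T(h,r)$ as Euler's arctangent series with weights that depend on one auxiliary variable, and asked for a faster series. For $0\le r\le 1$, his series converges with ratio $\frac12$ uniformly in $h$. We construct a series with ratio $3-2\sqrt2$ that still has positive terms, an arctangent series as its majorant, and a short recursion. We then prove lower bounds for all series $\sum_k a_k(r)\,w_k(\frac12\lambda(r)h^2)$ with continuous $\lambda>0$ and arbitrary weights $w_k$, measuring the absolute error uniformly for $h\in\mathbb{R}$ and $0\le r\le1$. If the $a_k$ are, up to a common factor, the powers of a variable that vanishes at $r=0$, the best ratio is exactly $3-2\sqrt2$. If polynomials of degree at most $k$ replace the powers, it is exactly $e^{-\pi}$. It is also exactly $e^{-\pi}$ if the $a_k$ are arbitrary and $\lambda$ is chosen among the functions $(1+r^2)^\gamma$, $0\le\gamma\le1$. With neither restriction, we show only that it lies between $0.0073$ and $e^{-\pi}\approx0.0432$.

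\medskip\noindent
\emph{Keywords}: Owen's $T$ function, bivariate normal integral, arctangent series, lower bound, Mehler's formula, elliptic nome.
\end{abstract}

\section{Introduction}

Let $\Phi$ denote the standard normal distribution function, and $\Phi_\varrho^2$ its bivariate counterpart with correlation $\varrho\in(-1,1)$. \citet{Owen1956} reduced the latter to the function
\begin{equation}\label{eq:T}
   T(h,r)=\tfrac{1}{2\pi}\int_0^r\tfrac{e^{-\frac12h^2(1+x^2)}}{1+x^2}\dd x .
\end{equation}
Namely, if $xy\ne0$, then
\begin{equation}\label{eq:Owen}
   \Phi_\varrho^2(x,y)=\tfrac12(\Phi(x)+\Phi(y))
   -T\Big(x,\tfrac{y-\varrho x}{x\sqrt{1-\varrho^2}}\Big)
   -T\Big(y,\tfrac{x-\varrho y}{y\sqrt{1-\varrho^2}}\Big)-\tfrac12\mathbf{1}_{\{xy<0\}} .
\end{equation}
The function $T$ is odd in $r$, and for $r>0$ it satisfies
\begin{equation}\label{eq:reflect}
   T(h,r)+T(rh,\tfrac1r)=\tfrac12(\Phi(h)+\Phi(rh))-\Phi(h)\,\Phi(rh).
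\end{equation}
So it is enough to compute $T$ for $0\le r\le1$. This reduction can make the first argument arbitrarily large, which is one reason to ask for errors that are uniform in $h$.

Since $2\pi\,T(0,r)=\arctan r$, one can try to obtain $T$ by inserting weights into an arctangent series. \citet{Komelj2023} did this with Euler's series:
\begin{equation}\label{eq:Komelj}
   T(h,r)=\tfrac{r}{2\pi(1+r^2)}\sum_{k=0}^\infty\tfrac{(2k)!!}{(2k+1)!!}\,Q(k+1,q)
   \left(\tfrac{r^2}{1+r^2}\right)^k,\qquad q=\tfrac12(1+r^2)h^2,
\end{equation}
where $Q(k+1,q)=e^{-q}\sum_{j\le k}q^j/j!\in(0,1]$. He closed with the challenge of modifying the arcsine form of the arctangent series in the same way, so as to obtain faster convergence. Here we study how much can be gained from any arctangent series.

Fix $R>0$. A \emph{scale} is a continuous function $\lambda\colon[0,R]\to(0,\infty)$, and a \emph{separated series} is an expansion
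\begin{equation}\label{eq:sep}
   T(h,r)=\sum_{k=0}^\infty a_k(r)\,w_k(u),\qquad u=\tfrac12\lambda(r)h^2
   \qquad(h\in\mathbb{R},\ 0\le r\le R)
\end{equation}
with arbitrary real functions $a_k$ and $w_k$. If all $w_k(0)=1$, it is a modification of the arctangent series $2\pi\sum_k a_k(r)$. Let $e_n$ be the supremum over $h$ and $r$ of the absolute error of the first $n$ terms. The \emph{ratio} of the series is $\kappa=\limsup_n e_n^{1/n}$. The series is of \emph{polynomial type} if
\begin{equation*}
   a_k(r)=C(r)\,p_k(z(r)),
\end{equation*}
where $C$ is continuous, $z$ is continuous and strictly monotone, and $p_k$ is a polynomial of degree at most $k$. It is of \emph{power type} if, in addition, $z(0)=0$ and $p_k$ is a multiple of $z^k$.

The tetrachoric series and Owen's own series, in the form given by \citet{Fayed2014}, are of power type with $\lambda=1$. The series \eqref{eq:Komelj} is of power type with $\lambda=1+r^2$. For $R=1$ it has ratio $\frac12$, and the other two do no better. Smaller ratios are known from methods of other kinds. \citet{Patefield2000} use Chebyshev approximation and Gaussian quadrature. The acceleration of alternating series by \citet{Cohen2000}, which the Boost library applies to $T$, gains a factor $3-2\sqrt2$ per term, but its terms change sign and its coefficients depend on the truncation order. \citet{Koyama2023} expands Laplace transforms of compactly supported measures by means of an elliptic change of variable. Applied to \eqref{eq:T} with $R=1$, this gives a separated series with $\lambda=1$ and ratio at most $0.0858$. His Gaussian rules square that bound, but they use $n$ exponentials whose rates depend on $r$, and they are not of the form \eqref{eq:sep}. We know of no earlier lower bound for separated series for $T$.

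The improvement in this paper comes from the scale $\lambda=\sqrt{1+r^2}$, the geometric mean of the two scales above. Positivity of the resulting weights follows by expressing their derivatives through Coulomb energies on a sphere. The lower bounds for power and polynomial type rest on a rigidity property: fast convergence forces a scale that is merely continuous to have an analytic continuation.

Section \ref{sec:Background} collects background results, and Section \ref{sec:Auxiliary} contains four lemmas. In Section \ref{sec:Main}, Theorem \ref{th:series} gives the new positive series and Theorems \ref{th:poly}--\ref{th:all} give the lower bounds, for every $R>0$. Section \ref{sec:Recursion} presents the recursion and compares speeds of convergence. It also contains the arcsine series that Komelj asked for.

For $R=1$, the new series gains asymptotically $2.54$ bits per term, against one bit for \eqref{eq:Komelj}, and no series of power type gains more. The optimum for polynomial type is $\pi/\log2\approx4.53$ bits per term. No separated series gains more than $7.09$ bits per term.

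\section{Background results}\label{sec:Background}

Given a scale, put
\begin{equation*}
   \alpha=\tfrac{1}{\lambda(r)},\qquad\beta=\tfrac{1+r^2}{\lambda(r)},\qquad s=\alpha+(\beta-\alpha)y^2\quad(0\le y\le1).
\end{equation*}
The substitution $x=ry$ turns \eqref{eq:T} into
\begin{equation}\label{eq:G}
   T(h,r)=\tfrac{\alpha r}{2\pi}\,G(\alpha,\beta,u),\qquad
   G=\int_0^1\tfrac{e^{-us}}{s}\dd y,\qquad
   g=-\tfrac{\partial G}{\partial u}=\int_0^1e^{-us}\dd y .
\end{equation}
Let $\HH=\{t\in\mathbb{C}:\re t>0\}$. The function $g$ is entire in $(\alpha,\beta,u)$. Since $\HH$ is convex, $G$ is holomorphic for $\alpha,\beta\in\HH$, and
\begin{equation}\label{eq:Gbound}
   \abs{G(\alpha,\beta,u)}\le1/\min\{\re\alpha,\re\beta\}\qquad(u\ge0).
\end{equation}
The function $y(s-\beta)e^{-us}$ vanishes at $y=0$ and $y=1$. Integrating its $y$-derivative and using $y\,\partial s/\partial y=2(s-\alpha)$, we get
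\begin{equation}\label{eq:ODE}
   2ug''+3g'+2(\alpha+\beta)\,ug'+2\alpha\beta\,ug+(2\alpha+\beta)\,g=0,
\end{equation}
where primes denote derivatives in $u$.

Let $K$ be the complete elliptic integral of the first kind as a function of the modulus, and put
\begin{equation*}
   N(b)=\exp\left(-\pi\,\frac{K(1/b)}{K(\sqrt{1-b^{-2}})}\right)\qquad(b>1).
\end{equation*}
This is an increasing bijection of $(1,\infty)$ onto $(0,1)$, with $N(\sqrt2)=e^{-\pi}$ and $N(2)\approx0.0858$. For $0<\kappa<1$, let $E_\kappa$ be the open ellipse with foci $\pm1$ and sum of semiaxes $1/\kappa$. Two classical conformal maps will be used \citep[Chapter VI]{Nehari1952}. The first maps $\HH\setminus[1,b]$ onto the annulus $N(b)<\abs{\zeta}<1$, with the slit corresponding to the inner circle. The second, denoted by $\Theta_b$, maps $E_{N(b)}$ onto $\HH$ and takes $[-1,1]$ increasingly onto $[1,b]$.

It follows that
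\begin{equation}\label{eq:Pick}
   \omega\colon E_\kappa\to\HH\text{ holomorphic and }\omega(1)>\omega(-1)>0
   \quad\Longrightarrow\quad\kappa\ge N\big(\tfrac{\omega(1)}{\omega(-1)}\big).
\end{equation}
Indeed, write $\kappa=N(b)$. The hyperbolic distance in $\HH$ between two positive numbers is the logarithm of their quotient, so the Schwarz--Pick lemma for $\omega\circ\Theta_b^{-1}$ gives $\omega(1)/\omega(-1)\le b$.

Finally, let $\chi_k(x)=H_k(x)\,e^{-x^2/2}/\sqrt{2^kk!}$, where $H_k$ are the physicists' Hermite polynomials. For $\mathbf{k}\in\mathbb{N}_0^3$ and $\mathbf{x}\in\mathbb{R}^3$, put $\chi_{\mathbf{k}}(\mathbf{x})=\prod_{i}\chi_{k_i}(x_i)$ and $\abs{\mathbf{k}}=k_1+k_2+k_3$. The product of three copies of Mehler's formula \citep[18.18.28]{Olver2010} is
\begin{equation}\label{eq:Mehler}
   \sum_{\mathbf{k}}\chi_{\mathbf{k}}(\mathbf{x})\,\chi_{\mathbf{k}}(\mathbf{x}')\,z^{\abs{\mathbf{k}}}
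   =(1-z^2)^{-\frac32}\exp\left(-\tfrac{(1+z^2)(\abs{\mathbf{x}}^2+\abs{\mathbf{x}'}^2)-4z\,\mathbf{x}\cdot\mathbf{x}'}{2(1-z^2)}\right)\qquad(\abs{z}<1).
\end{equation}

\section{Auxiliary results}\label{sec:Auxiliary}

The first lemma is the source of positivity.

\begin{lemma}\label{lem:positive}
For every $u\ge0$, the function $(1-z^2)^{-\frac32}\,g\big(\frac{1-z}{1+z},\frac{1+z}{1-z},u\big)$ has non-negative Taylor coefficients at $z=0$.
\end{lemma}

\begin{proof}
Let $\xi$ and $\xi'$ be independent and uniformly distributed on the unit sphere in $\mathbb{R}^3$, and put $y=\frac12\abs{\xi-\xi'}$. Then $\xi\cdot\xi'=1-2y^2$ is uniform on $[-1,1]$, so $y$ has the density $2y$ on $[0,1]$. For the given $\alpha$ and $\beta$,
\begin{equation*}
   s=\tfrac{(1-z)^2+4zy^2}{1-z^2}=\tfrac{1+z^2-2z\,\xi\cdot\xi'}{1-z^2}
   \qquad\text{and}\qquad g=\mathbb{E}\,\frac{e^{-us}}{\abs{\xi-\xi'}} .
\end{equation*}
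The numerator is holomorphic and bounded by $1$ for $\abs{z}<1$, so Taylor coefficients may be taken under the expectation. By \eqref{eq:Mehler} with $\mathbf{x}=\sqrt u\,\xi$ and $\mathbf{x}'=\sqrt u\,\xi'$, the coefficient of $z^k$ in question is
\begin{equation*}
   \sum_{\abs{\mathbf{k}}=k}\mathbb{E}\,\frac{\chi_{\mathbf{k}}(\sqrt u\,\xi)\,\chi_{\mathbf{k}}(\sqrt u\,\xi')}{\abs{\xi-\xi'}} .
\end{equation*}
Each summand is non-negative, because $\abs{\xi-\xi'}^{-1}=\frac{2}{\sqrt\pi}\int_0^\infty e^{-t^2\abs{\xi-\xi'}^2}\dd t$ and Gaussian kernels are positive semidefinite.
\end{proof}

The next lemma is the rigidity property mentioned in the introduction.

\begin{lemma}\label{lem:rigid}
Let $\Omega\subset\mathbb{C}$ be a domain containing a real interval $J$ of positive length. Let $F(z,u)$ be holomorphic in $z\in\Omega$ for each $u\ge0$, and bounded on every compact subset of $\Omega$ uniformly in $u$. Suppose that
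\begin{equation*}
   F(z,u)=c(z)\,G(\alpha(z),\beta(z),u)\qquad(z\in J,\ u\ge0),
\end{equation*}
where $c(z)\ne0$, and $\alpha$ and $\beta$ are continuous on $J$ with $0<\alpha<\beta$. Then $\alpha$ and $\beta$ extend to holomorphic maps of $\Omega$ into $\HH$.
\end{lemma}

\begin{proof}
For $z\in J$, the function $F$ is continuous in $u$. By Vitali's theorem, it is therefore continuous on $\Omega\times[0,\infty)$. Hence its integral against any smooth function of $u$ with compact support is holomorphic in $\Omega$.

Fix $z_0\in J$. At this point the functions $ug'$, $ug$ and $g$ are linearly independent. Indeed, $u=0$ shows that $g$ cannot occur in a linear relation, and a relation between the other two would make $g$ an exponential function. This is impossible because $g''(0)=\int_0^1s^2\dd y>(\int_0^1s\dd y)^2=g'(0)^2$ and $g(0)=1$. Choose three smooth test functions with compact support in $(0,\infty)$ whose integrals against $ug'$, $ug$ and $g$ form a non-singular matrix at $z_0$.

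For $z\in J$, the function $\partial F/\partial u=-cg$ satisfies \eqref{eq:ODE}. Integrate that equation against the three test functions, and move all derivatives onto them. The result is a linear system for the three unknowns $\alpha+\beta$, $\alpha\beta$ and $2\alpha+\beta$. Its coefficients and right sides are holomorphic in $\Omega$, and its determinant is not zero at $z_0$. By Cramer's rule, the unknowns extend meromorphically to $\Omega$. So do $\alpha$ and $\beta$, which are linear combinations of the first and the third unknown.

The equation
\begin{equation*}
   \big(F(z,0)-F(z,1)\big)\int_0^ug(\alpha,\beta,v)\dd v=\big(F(z,0)-F(z,u)\big)\int_0^1g(\alpha,\beta,v)\dd v
\end{equation*}
holds on $J$, and hence on $\Omega$ outside the poles of $\alpha$ and $\beta$. Its first factor does not vanish on $J$. Thus, for all $z$ outside a discrete set, $\int_0^ug\dd v$ is bounded in $u$, and its Laplace transform is holomorphic for $p\in\HH$. For large $\re p$ that transform equals
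\begin{equation*}
   \tfrac1p\int_0^1\tfrac{\mathrm{d}y}{p+s}.
\end{equation*}
The last integral is holomorphic off the segment with endpoints $-\alpha$ and $-\beta$. It is a Cauchy integral with a non-zero jump across the interior of this segment, or it has a pole if $\alpha=\beta$. Removing the segment does not disconnect $\HH$, so by the identity theorem the segment cannot meet $\HH$. Hence $\re\alpha\ge0$ and $\re\beta\ge0$ outside a discrete set. This excludes poles, and the minimum principle makes both inequalities strict.
\end{proof}

Note that the proof uses the unequal roles of $\alpha$ and $\beta$ in the last term of \eqref{eq:ODE}. A symmetric equation would continue only their sum and product.

The following fact about Fekete points is classical. Its proof is included for completeness.

\begin{lemma}\label{lem:Fekete}
Let $J\subset(0,\infty)$ be a compact interval whose endpoints have the quotient $b>1$, and let $\nu\ge1$. There are distinct $t_0,\dots,t_\nu\in J$ such that the functions $B_i(t)=\prod_{j\ne i}\frac{t-t_j}{t+t_j}$ satisfy $\abs{B_i(t_i)}\ge N(b)^\nu$ for all $i$.
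\end{lemma}

\begin{proof}
Choose the points to maximize $\prod_{i<j}\big\lvert\frac{t_i-t_j}{t_i+t_j}\big\rvert$. Then $\abs{B_i(t_i)}=\max_J\abs{B_i}$. Transfer $B_i$ from $\HH\setminus J$ to the annulus $N(b)<\abs{\zeta}<1$. It has no zeros there, its winding number is $\nu$, and its modulus tends to $1$ at the outer circle. So the mean of $\log\abs{B_i}$ over $\abs{\zeta}=\rho$ is $\nu\log\rho$. Let $\rho\to N(b)$.
\end{proof}

For a fixed scale, define
\begin{equation*}
   d_n=\inf_{a_k,w_k}\ \sup_{h\in\mathbb{R},\,0\le r\le R}\Big\lvert T(h,r)-\sum_{k<n}a_k(r)\,w_k(u)\Big\rvert .
\end{equation*}
Here the functions may depend on $n$, and $e_n\ge d_n$ for every separated series with this scale. Let $\mathcal{R}$ be the space of real rational functions that have no poles in $\overline{\HH}$ and are $O(s^{-2})$ at infinity. For $f\in\mathcal{R}$, put $\norm{f}=\sup_{\re s=0}(1+\abs{s})^2(\abs{f(s)}+\abs{f'(s)})$ and
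\begin{equation}\label{eq:I}
   I_f(r)=r\int_0^1f(s)\dd y=\tfrac{1}{2\sqrt\alpha}\int_\alpha^\beta\tfrac{f(s)}{\sqrt{s-\alpha}}\dd s .
\end{equation}

\begin{lemma}\label{lem:test}
If $\epsilon>d_n$, there are functions $\tilde a_k$ on $[0,R]$ and real linear functionals $\Lambda_k$ on $\mathcal{R}$ such that
\begin{equation*}
   \Big\lvert I_f(r)-\sum_{k<n}\tilde a_k(r)\,\Lambda_k(f)\Big\rvert\le4\pi\epsilon\,\norm{f}\max\lambda
   \qquad(f\in\mathcal{R},\ 0\le r\le R).
\end{equation*}
\end{lemma}

\begin{proof}
Take an $n$-term sum with error less than $\epsilon$. For each $u$ it is a bounded function of $r$, with a bound independent of $u$. Replace the $a_k$ by a basis of the space of bounded functions in their span, padding with zero terms if needed. The new weights are bounded. By \eqref{eq:G}, $T$ is Lipschitz in $u$ uniformly in $r$. So the weights can be made constant on the cells of a fine grid while the error stays below $\epsilon$. In particular, they are then measurable.

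Write $sf(s)=\int_0^\infty e^{-us}\ell(u)\dd u$. On the imaginary axis, $sf(s)$ and its derivative are bounded by $\norm{f}/(1+\abs{s})$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation*}
   \norm{\ell}_{L^1}\le\norm{\ell}_{L^2}+\norm{u\ell}_{L^2}\le2\norm{f}.
\end{equation*}
By \eqref{eq:G}, $\int_0^\infty T\,\ell\dd u=I_f(r)/(2\pi\lambda(r))$. Now take $\tilde a_k=2\pi\lambda a_k$ and $\Lambda_k(f)=\int_0^\infty w_k\ell\dd u$.
\end{proof}

\section{Main results}\label{sec:Main}

We begin with the new series. Its variable is the tangent of half the angle $\theta=\arctan r$.

\begin{theorem}\label{th:series}
Let $h,r\in\mathbb{R}$, $\tau=\frac{r}{1+\sqrt{1+r^2}}$, $u=\frac12\sqrt{1+r^2}\,h^2$ and $c_k=\sum_{j=0}^k(-1)^j\frac{k+1-j}{2j+1}$. Then $\frac23(k+1)\le c_k\le k+1$ and
\begin{equation}\label{eq:new}
   T(h,r)=\tfrac{\tau(1-\tau^2)^2}{\pi}\sum_{k=0}^\infty c_k\,W_k(u)\,\tau^{2k}.
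\end{equation}
Here $e^uW_k(u)$ is a polynomial of degree at most $k$ that does not depend on $r$, and $W_k$ decreases strictly from $1$ to $0$ on $[0,\infty)$. If $S_n(h,r)$ is the right side of \eqref{eq:new} restricted to $k<n$, then for $r>0$
\begin{equation}\label{eq:newbound}
   0<T(h,r)-S_n(h,r)\le\tfrac{\arctan r}{2\pi}-S_n(0,r)\le\tfrac{n+1-n\tau^2}{\pi}\,\tau^{2n+1}.
\end{equation}
\end{theorem}

\begin{proof}
Put $z=\tau^2$. For the scale $\sqrt{1+r^2}$ we have $\alpha=\cos\theta=\frac{1-z}{1+z}$, $\beta=\frac{1+z}{1-z}$ and $\alpha r=\sin\theta=\frac{2\tau}{1+z}$. Both $\alpha$ and $\beta$ lie in $\HH$ for complex $\abs{z}<1$. We can therefore define $\sigma_k$ by
\begin{equation}\label{eq:sigma}
   \frac{G(\alpha,\beta,u)}{(1-z)^2(1+z)}=\sum_{k=0}^\infty\sigma_k(u)\,z^k\qquad(\abs{z}<1),
\end{equation}
and \eqref{eq:G} becomes $T=\frac{\tau(1-z)^2}{\pi}\sum_k\sigma_k(u)z^k$. Since $s=1+O(z)$, each $e^u\sigma_k(u)$ is a polynomial of degree at most $k$. Since $T(0,r)=\frac1\pi\arctan\tau$,
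\begin{equation*}
   \sum_{k=0}^\infty\sigma_k(0)\,z^k=(1-z)^{-2}\sum_{j=0}^\infty\tfrac{(-z)^j}{2j+1},
\end{equation*}
so $\sigma_k(0)=c_k$. This number is the sum of the first $k+1$ partial sums of $1-\frac13+\frac15-\dotsb$, all of which lie in $[\frac23,1]$. Put $W_k=\sigma_k/c_k$.

Differentiating \eqref{eq:sigma} in $u$ gives
\begin{equation*}
   -\sum_{k=0}^\infty\sigma_k'(u)\,z^k=(1+z)\cdot(1-z^2)^{-\frac12}\cdot\big[(1-z^2)^{-\frac32}g\big].
\end{equation*}
All three factors have non-negative coefficients, the last by Lemma \ref{lem:positive}. Hence $W_k$ is non-increasing. It is analytic, equals $1$ at $0$ and tends to $0$, so it is strictly decreasing and positive. This proves the first two inequalities in \eqref{eq:newbound}. The last one follows from $(1-z)^2\sum_{k\ge n}(k+1)z^k=(n+1-nz)z^n$.
\end{proof}

Note that $\abs{\tau}\le\sqrt2-1$ for $\abs{r}\le1$. With \eqref{eq:Owen} and \eqref{eq:reflect}, $n$ terms of each of two series thus give $\Phi_\varrho^2(x,y)$ with a truncation error of at most $\frac2\pi(n+1)(\sqrt2-1)^{2n+1}$.

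\begin{theorem}\label{th:poly}
Let $\kappa$ be the ratio of a separated series on $[0,R]$ with any scale and any weights.
\begin{enumerate}
\item[(a)] If the series is of polynomial type, then $\kappa\ge N(\sqrt{1+R^2})$.
\item[(b)] If it is of power type, then $\kappa\ge\frac{\sqrt{1+R^2}-1}{\sqrt{1+R^2}+1}$. The series \eqref{eq:new} attains this bound. Equality is possible only if $\lambda$ and $z$ are constant multiples of $\sqrt{1+r^2}$ and $\tau^2$ respectively.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\kappa<1$. Let $\kappa<\kappa_1<1$. Since $T>0$ for $r>0$, the factor $C(r)$ does not vanish there. The function $F(z,u)=\sum_kp_k(z)w_k(u)$ satisfies
\begin{equation}\label{eq:F}
   F(z(r),u)=\tfrac{\alpha r}{2\pi C(r)}\,G(\alpha,\beta,u)\qquad(0<r\le R,\ u\ge0).
\end{equation}

(a) Fix $0<\eta<R$. After an affine change of $z$, we have $z(\eta)=-1$ and $z(R)=1$. On $[\eta,R]$, $\abs{C}$ is bounded away from zero, and $\abs{a_kw_k}\le e_k+e_{k+1}$. Hence there is $k_0$ such that $p_k(z)w_k(u)=O(\kappa_1^k)$ for $k\ge k_0$, uniformly in $z\in[-1,1]$ and $u\ge0$. The sum of the terms with $k<k_0$ is also uniformly bounded there, because $T$ is bounded.

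By Bernstein's inequality, a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $\rho^{-k}$ on $E_\rho$. So $F$ is holomorphic on $E_{\kappa_1}$ and bounded on its compact subsets uniformly in $u$. By \eqref{eq:F} and Lemma \ref{lem:rigid}, $\alpha$ and $\beta$ extend to holomorphic maps $E_{\kappa_1}\to\HH$. Then $\omega=\sqrt\beta/\sqrt\alpha$ also maps $E_{\kappa_1}$ into $\HH$, and $\omega(z(r))=\sqrt{1+r^2}$ for $\eta\le r\le R$. Now \eqref{eq:Pick} gives $\kappa_1\ge N\big(\sqrt{(1+R^2)/(1+\eta^2)}\big)$. Let $\eta\to0$ and $\kappa_1\to\kappa$.

(b) Absorbing constants into the weights, assume $p_k(z)=z^k$ and $z(R)=1$. Setting $r=R$ gives $w_k(u)=O(\kappa_1^k)$ for large $k$, uniformly in $u$. The initial terms are treated as in (a). So Lemma \ref{lem:rigid} applies to the disc $\abs{z}<1/\kappa_1$ with $J=(0,1]$. Again $\omega=\sqrt\beta/\sqrt\alpha$ takes values in $\HH$, and $\omega(0)=1$ by continuity. Schwarz's lemma gives
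\begin{equation}\label{eq:Schwarz}
   \Big\lvert\tfrac{\omega(z)-1}{\omega(z)+1}\Big\rvert\le\kappa_1\abs{z}.
\end{equation}
At $z=z(r)$, the left side equals $\tau^2$. Taking $r=R$ proves the bound, and \eqref{eq:newbound} shows that \eqref{eq:new} attains it.

Suppose that equality holds. Letting $\kappa_1\to\kappa$, we obtain \eqref{eq:Schwarz} with $\kappa$ on the disc $\abs{z}<1/\kappa$, with equality at $z=1$. Thus $\omega=\frac{1+\kappa z}{1-\kappa z}$ and $\tau^2=\kappa z$. Consequently, $\arg\beta-\arg\alpha=2\arg\omega$ tends to $\pm\pi$ at every non-real boundary point. Both arguments lie in $(-\frac\pi2,\frac\pi2)$, so their sum tends to $0$ at these points. This sum is a bounded harmonic function, and therefore it vanishes identically. Hence $\alpha\beta=(1+r^2)/\lambda^2$ is constant.
\end{proof}

Note that $N(\sqrt{1+R^2})$ is the elliptic nome whose modulus is the correlation coefficient $\varrho=R/\sqrt{1+R^2}$. For small $\varrho$, the ratio $\varrho^2$ of \eqref{eq:Komelj} is to be compared with approximately $\varrho^2/4$ in (b) and $\varrho^2/16$ in (a).

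The next theorem shows that (a) is sharp. It also removes all assumptions on the $a_k$ for a family of scales that contains those of \eqref{eq:Komelj}, \eqref{eq:new} and Owen's series. Its upper bound uses the same conformal change of variable as \citet{Koyama2023}. Its lower bound adapts the use of Blaschke products for widths of classes of analytic functions \citep{Fisher1980}. The additional task is to show that the single function $T$ is as hard to approximate as such a class.

\begin{theorem}\label{th:width}
Let $\lambda(r)=(1+r^2)^\gamma$ with $0\le\gamma\le1$, and put $m=\max\{\gamma,1-\gamma\}$ and $b=(1+R^2)^m$. Then
\begin{equation*}
   \lim_{n\to\infty}d_n^{1/n}=N(b),
\end{equation*}
and there is a series of polynomial type with this scale and the ratio $N(b)$.
\end{theorem}

\begin{proof}
Put $t=(1+r^2)^m\in[1,b]$. Then $\alpha=t^{-\gamma/m}$ and $\beta=t^{(1-\gamma)/m}$. The exponents lie in $[-1,1]$, so both functions map $\HH$ into $\HH$. Substitute $t=\Theta_b(x)$. By \eqref{eq:Gbound}, $G$ becomes a holomorphic function of $x\in E_{N(b)}$ that is bounded on compact subsets uniformly in $u$. Its Chebyshev coefficients $w_k(u)$ are therefore $O(\kappa_1^k)$ uniformly in $u$, for every $\kappa_1>N(b)$. With $C(r)=\frac{\alpha r}{2\pi}$, this is a series of polynomial type with ratio at most $N(b)$. It remains to prove $\liminf_n d_n^{1/n}\ge N(b)$.

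\emph{A triangular family.} Write $t=\frac{1+z}{1-z}$ and $\zeta=\frac{s-1}{s+1}$, and define
\begin{equation*}
   f_j(s)=\tfrac{4}{(s+1)^2}\,\zeta^j,\qquad F_j(z)=\int_0^1f_j(s)\dd y .
\end{equation*}
Then $\norm{f_j}=O(j+1)$ and $I_{f_j}(r)=rF_j(z)$. Each $F_j$ is holomorphic and bounded by $4$ in the unit disc, so its Taylor coefficients are bounded by $4$. Since $\zeta=\frac{y^2-\gamma}{m}z+O(z^2)$,
\begin{equation*}
   F_j(z)=\mu_jz^j+O(z^{j+1}),\qquad\mu_j=\int_0^1\Big(\tfrac{y^2-\gamma}{m}\Big)^j\dd y .
\end{equation*}
Split the last integral at $y=\sqrt\gamma$. If $\gamma\ge\frac12$, the first part is $(-1)^j\sqrt\gamma\,\frac{(2j)!!}{(2j+1)!!}$, which has exact order $j^{-1/2}$, while the second part is $O(1/j)$. If $\gamma<\frac12$, the first part is exponentially small and the second is at least $\frac{m}{2(j+1)}$. In both cases there are $j_0\ge1$ and $c\in(0,1)$ such that $\abs{\mu_j}\ge c/j$ for $j\ge j_0$.

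Fix $0<\eta<b-1$ and $0<\delta<1$. Put $\rho=N(\frac{b}{1+\eta})$ and $z_*=\frac{b-1}{b+1}$, choose an integer $L$ with $z_*^L<\rho/e$, and let $M=Ln$ with $n$ large. Implied constants below are independent of $n$. Let $A$ be the matrix whose $(k,j)$ entry is the coefficient of $z^k$ in $F_j$, for $j_0\le k,j<M$. It is triangular, its norm is at most $4M$, and $\abs{\det A}\ge(c/M)^M$. If $l$ is the number of its singular values below $e^{-\delta n}$, then
\begin{equation*}
   (c/M)^M\le e^{-\delta nl}(4M)^M,\qquad\text{hence}\qquad l=O(\log n).
\end{equation*}

\emph{Sampling.} Apply Lemma \ref{lem:Fekete} to $[1+\eta,b]$ with $\nu=n+l$. Let $z_i$ and $r_i$ correspond to the points $t_i$. They are bounded away from zero, and $z_i\le z_*$. Let $V$ be the matrix with entries $z_i^k$, where $0\le i\le\nu$ and $j_0\le k<M$. We claim that every unit row vector $v\in\mathbb{R}^{\nu+1}$ satisfies
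\begin{equation}\label{eq:V}
   \norm{vV}_2\ge n^{-O(1)}\rho^n .
\end{equation}
Choose $i$ with $\abs{v_i}\ge(\nu+1)^{-1/2}$. As a function of $z$, the product $z^{j_0}B_i$ is holomorphic in the closed unit disc and has modulus $1$ on the circle. Its Taylor coefficients thus form a unit vector supported on $k\ge j_0$. It vanishes at every node except $z_i$. By the Cauchy--Schwarz inequality,
\begin{equation*}
   \Big(\sum_{k\ge j_0}\Big(\sum_{p=0}^\nu v_pz_p^k\Big)^2\Big)^{\frac12}\ge\abs{v_i}\,z_i^{j_0}\abs{B_i(t_i)}\ge n^{-O(1)}\rho^n .
\end{equation*}
The part with $k\ge M$ has norm $O(\sqrt n\,z_*^M)$, which is negligible by the choice of $L$. This proves \eqref{eq:V}.

\emph{Comparison.} Let $\epsilon>d_n$, and take the $\tilde a_k$ from Lemma \ref{lem:test}. Choose a unit vector $v\in\mathbb{R}^{n+l+1}$ that satisfies the following $n+l$ linear conditions: $\sum_iv_i\tilde a_k(r_i)/r_i=0$ for $k<n$, and $vV$ is orthogonal to the left singular vectors of $A$ that belong to its $l$ smallest singular values. By \eqref{eq:V},
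\begin{equation*}
   \norm{vVA}_2\ge n^{-O(1)}e^{-\delta n}\rho^n .
\end{equation*}
On the other hand, the entries of $VA$ are $F_j(z_i)+O(z_*^M)$, and Lemma \ref{lem:test} gives $\abs{\sum_iv_iF_j(z_i)}\le n^{O(1)}\epsilon$ for $j<M$. Therefore
\begin{equation*}
   e^{-\delta n}\rho^n\le n^{O(1)}\big(\epsilon+e^{-n}\rho^n\big).
\end{equation*}
Letting $\epsilon\to d_n$, we get $\liminf_n d_n^{1/n}\ge e^{-\delta}\rho$. Finally, let $\delta\to0$ and $\eta\to0$.
\end{proof}

The last bound restricts neither the scale nor the coefficients.

\begin{theorem}\label{th:all}
For every scale, $\liminf_{n\to\infty}d_n^{1/n}\ge N(1+R^2)^2$.
\end{theorem}

\begin{proof}
Let $d_n<\epsilon\le1$, which is possible since $d_n\le\frac14$, and take the $\Lambda_k$ from Lemma \ref{lem:test}. Apply Lemma \ref{lem:Fekete} to $J=[\alpha(R),\beta(R)]$ with $\nu=2n$. Choose real $v_i$ with $\max_i\abs{v_i}=1$ such that
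\begin{equation*}
   \psi(s)=(1+s)^{-2}\sum_{i=0}^{2n}v_iB_i(s)
\end{equation*}
satisfies the $2n$ conditions $\Lambda_k(\psi')=\Lambda_k(\psi+2s\psi')=0$ for $k<n$. Evaluation at the node with $\abs{v_i}=1$ gives
\begin{equation}\label{eq:large}
   \max_J\abs{\psi}\ge(1+\beta(R))^{-2}N(1+R^2)^{2n}.
\end{equation}
On $\overline{\HH}$ we have $\abs{B_i}\le1$, and the product rule shows that $B_i'$ and $B_i''$ are $O(n^2(1+\abs{s})^{-2})$. Hence $\sup_{\HH}\abs{\psi}$, $\norm{\psi'}$ and $\norm{\psi+2s\psi'}$ are all $n^{O(1)}$. Integrating $\frac{\partial}{\partial y}(y\,\psi(s))=\psi+2(s-\alpha)\psi'$ over $[0,1]$ gives
\begin{equation*}
   r\,\psi(\beta(r))=I_{\psi+2s\psi'}(r)-2\alpha(r)\,I_{\psi'}(r).
\end{equation*}
Thus Lemma \ref{lem:test} implies
\begin{equation}\label{eq:small}
   \abs{I_{\psi'}(r)}+r\,\abs{\psi(\beta(r))}\le n^{O(1)}\epsilon\qquad(0\le r\le R).
\end{equation}

Fix $0<\delta<1$, and call a quantity \emph{small} if it is uniformly at most $n^{O(1)}\epsilon^{1-\delta}$ in absolute value. Let $Y=\beta([0,R])$. If $Y$ is a point, $\psi$ is small there by \eqref{eq:small} with $r=R$. Otherwise, the intervals $Y_\eta=\beta([\eta,R])$ tend to $Y$ as $\eta\to0$. For a suitable fixed $\eta>0$, the harmonic measure of $Y_\eta$ in $\HH\setminus Y_\eta$ exceeds $1-\delta$ on a complex neighbourhood of $Y$. By \eqref{eq:small} and the two-constants theorem, $\psi$ is small on this neighbourhood. By Cauchy's estimate, $\psi'$ is then small on $Y$.

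Let $t_*=\min Y$. If $\alpha(R)\ge t_*$, then $J\subset Y$. Otherwise, every $a\in[\alpha(R),t_*]$ equals $\alpha(r)$ for some $r$, because $\alpha(0)=\beta(0)\ge t_*$. In the second integral in \eqref{eq:I} for $I_{\psi'}(r)$, the part over $[t_*,\beta(r)]\subset Y$ is zero or small. By \eqref{eq:small},
\begin{equation*}
   U(a)=\int_a^{t_*}\tfrac{\psi'(s)}{\sqrt{s-a}}\dd s
\end{equation*}
is small as well. Abel's inversion formula
\begin{equation*}
   \pi\big(\psi(t_*)-\psi(t)\big)=\int_t^{t_*}\tfrac{U(a)}{\sqrt{a-t}}\dd a
\end{equation*}
shows that $\psi$ is small on $[\alpha(R),t_*]$. In both cases $\psi$ is small on $J$. Together with \eqref{eq:large}, this gives $N(1+R^2)^{2n}\le n^{O(1)}d_n^{1-\delta}$. Take $n$th roots, let $n\to\infty$, and then let $\delta\to0$.
\end{proof}

Note that $\log N(b)\sim-\frac{\pi^2}{2\log b}$ as $b\to\infty$. The logarithms of the bound $N(1+R^2)^2$ and of the attained ratio $N(\sqrt{1+R^2})$ are therefore asymptotically equal as $R\to\infty$. For fixed $R$, a gap remains.

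\begin{corollary}\label{cor}
Let $R=1$. The smallest ratio of a separated series is
\begin{enumerate}
\item[(a)] $3-2\sqrt2\approx0.1716$ among series of power type with any scale;
\item[(b)] $N(2)\approx0.0858$ among all series with the scale $1$ or $1+r^2$;
\item[(c)] $e^{-\pi}\approx0.0432$ among series of polynomial type with any scale, and also among all series with a scale $(1+r^2)^\gamma$, $0\le\gamma\le1$.
\end{enumerate}
Every separated series has ratio at least $N(2)^2>0.0073$.
\end{corollary}

\begin{proof}
Part (a) is Theorem \ref{th:poly}(b). Part (b) is Theorem \ref{th:width} with $m=1$. Part (c) follows from Theorems \ref{th:poly}(a) and \ref{th:width}, because $m\ge\frac12$ with equality for $\gamma=\frac12$. The last claim is Theorem \ref{th:all}.
\end{proof}

\section{Recursion and asymptotic speed of convergence}\label{sec:Recursion}

The numbers $\sigma_k=c_kW_k(u)$ in \eqref{eq:new} can be computed without stored constants. Keep the notation of the proof of Theorem \ref{th:series}, fix $u$, and put $f=g/(1+z)$ and $S=\pi T/\tau$. Differentiating
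\begin{equation*}
   \sqrt{\beta-\alpha}\;e^{\alpha u}g=\int_0^{\sqrt{\beta-\alpha}}e^{-ux^2}\dd x
   \qquad\text{and}\qquad 2\tau S=\int_0^\theta e^{-\alpha u/\cos^2\phi}\dd\phi
\end{equation*}
with respect to $z$ gives
\begin{align*}
   2z(1-z^2)\tfrac{\partial g}{\partial z}+(1+z^2)\,g&=4uz(1-z)f+(1+z^2)\,e^{-\beta u},\\
   (1-z^2)\big(S+2z\tfrac{\partial S}{\partial z}\big)&=4uzf+(1-z)\,e^{-\beta u}.
\end{align*}
We also have $(1-z)^2\frac{\partial}{\partial z}e^{-\beta u}=-2u\,e^{-\beta u}$ and $S=(1-z)^2\sum_k\sigma_kz^k$. Let $b_k$, $g_k$, $f_k$ and $v_k$ be the Taylor coefficients of $e^{-\beta u}$, $g$, $f$ and $S+2z\frac{\partial S}{\partial z}$. These four sequences and $\sigma_k$ all equal $e^{-u}$ at $k=0$ and are taken to be $0$ at $k=-1$. For $k\ge1$, comparing coefficients yields
\begin{equation}\label{eq:rec}
   \begin{aligned}
      k\,b_k&=2(k-1-u)\,b_{k-1}-(k-2)\,b_{k-2},\\
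      (2k+1)\,g_k&=(2k-5)\,g_{k-2}+4u\,(f_{k-1}-f_{k-2})+b_k+b_{k-2},\\
      f_k&=g_k-f_{k-1},\\
      v_k&=v_{k-2}+4u\,f_{k-1}+b_k-b_{k-1},\\
      \sigma_k&=2\sigma_{k-1}-\sigma_{k-2}+\tfrac{v_k}{2k+1}.
   \end{aligned}
\end{equation}
Thus $n$ terms cost one square root, one exponential and $O(n)$ arithmetic operations. The first weights are
\begin{equation*}
   W_0=e^{-u},\qquad W_1=(1+\tfrac25u)\,e^{-u},\qquad W_2=(1+\tfrac4{19}u+\tfrac7{19}u^2)\,e^{-u}.
\end{equation*}
For example, they give $S_3(1,1)\approx0.06542$, while $T(1,1)=\frac12\Phi(1)(1-\Phi(1))\approx0.06674$. The last bound in \eqref{eq:newbound} is approximately $0.00232$.

Table \ref{tab} compares that bound with Komelj's bound $\frac{(2n)!!}{(2n+1)!!}\frac{2^{-n}}{2\pi}$ for $n$ terms of \eqref{eq:Komelj}. It counts terms, not running time. A step of \eqref{eq:rec} costs more than a step of Komelj's recursion. It also contains subtractions, although the terms it produces are positive, and we have not analyzed its rounding errors.

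\begin{table}[h]
\centering
\caption{Terms sufficient for a given truncation error for all $h\in\mathbb{R}$ and $\abs{r}\le1$\label{tab}}
\medskip
\begin{tabular}{lrrr}
\toprule
Series&$2^{-53}$&$2^{-128}$&$2^{-1024}$\\
\midrule
Modified Euler's series \eqref{eq:Komelj}&48&122&1017\\
Modified half-angle series \eqref{eq:new}&22&52&405\\
\bottomrule
\end{tabular}
\end{table}

Komelj also gives a companion of \eqref{eq:Komelj} with an external arctangent and the weights $1-Q(k+1,q)$. For each fixed $h$ it converges faster than any geometric series, and hence eventually faster than \eqref{eq:new}. This does not contradict the lower bounds. Its weights tend to $1$ as $h\to\infty$, so its uniform ratio for $R=1$ is again $\frac12$.

The particular series in Komelj's challenge can be found directly. Let $\varrho=\sin\theta$ and keep $q$ fixed. Differentiating $2\pi T=\int_0^\theta e^{-q\cos^2\theta/\cos^2\phi}\dd\phi$ and using $\int_0^1(1-y^2)^k\dd y=\frac{(2k)!!}{(2k+1)!!}$, we get
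\begin{equation*}
   2\pi\,\tfrac{\partial T}{\partial\theta}=e^{-q}\Big(1+2q\varrho^2\int_0^1e^{q\varrho^2(1-y^2)}\dd y\Big)
   =e^{-q}\sum_{j=0}^\infty\tfrac{(2q\varrho^2)^j}{(2j-1)!!},
\end{equation*}
where $(-1)!!=1$. Since $\mathrm{d}\theta=\sum_kD_k\varrho^{2k}\dd\varrho$ with $D_k=\frac{(2k-1)!!}{(2k)!!}$, termwise integration gives
\begin{equation}\label{eq:arcsine}
   T(h,r)=\tfrac{1}{2\pi}\sum_{k=0}^\infty\tfrac{D_k\,\varrho^{2k+1}}{2k+1}\,w_k(q),\qquad
   w_k(q)=e^{-q}\sum_{j=0}^k\tfrac{D_{k-j}}{D_k}\,\tfrac{(2q)^j}{(2j-1)!!}.
\end{equation}
As $D_{k-j}/D_k\le2^j$, the weights are bounded in $k$ for fixed $q$. The terms are then $O(k^{-3/2}\varrho^{2k})$, against the exact order $k^{-1/2}\varrho^{2k}$ in \eqref{eq:Komelj}. So \eqref{eq:arcsine} converges faster for each fixed $q$. The case $h=0$ shows, however, that it does not improve the ratio.

\section{Conclusion}

By repeatedly halving the angle, the arctangent can be expanded in series of power type with an arbitrarily small ratio on $[0,1]$. For Owen's $T$ function, with the error uniform in $h$, this process stops after one halving. The series \eqref{eq:new} reaches that limit and keeps the positive terms and the arctangent majorant of \eqref{eq:Komelj}. Polynomial coefficients lower the ratio to $e^{-\pi}$ and no further. The weights attaining $e^{-\pi}$ are given only as Chebyshev coefficients, so \eqref{eq:new} is the more practical of the two constructions.

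Two questions remain open. The first is whether $e^{-\pi}$ is still optimal when the scale and the coefficients are both unrestricted; Theorem \ref{th:all} gives only $N(2)^2$ in that case. The second is how small the ratio of a separated series with non-negative terms can be if the series need not be of power type.

\end{document}
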